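# What is a dataset worth to a large model? Exact data usefulness in growing dimension under random distribution shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The data usefulness coefficient (DUC) of Zhang and Rothenhäusler is the fraction of excess risk removed by adding a randomly shifted source, when a model of fixed dimension is fitted by weighted empirical risk minimization. We determine this fraction when the dimension grows almost as fast as the sample size. For weighted empirical risk minimization with general smooth losses, the DUC formula remains exact once the shift covariance is multiplied by an explicit resolution factor. For regression with a smooth mean, we find the minimax excess risk over all procedures, including its leading constant. The resulting value of a dataset has a phase transition. Below a critical dimension it equals the DUC. Above it, the value is an explicit increasing function of the DUC if the target is unperturbed, and a different partial correlation if the target is perturbed. In the last case the ranking of sources can reverse, and a source with DUC close to one can have no first-order value.

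## 1 Introduction

Suppose an analyst can pay for outcomes from one more site and must choose the site in advance. She plans to fit a flexible model, with many more features than she would use on a small sample. Should the size of that model affect her choice?

Zhang and Rothenhäusler (2025) study this choice when every site is a random reweighting of a common population. Their Theorem 1 shows that a new source lowers the excess risk of optimally weighted empirical risk minimization (ERM) by a fraction $\rho^2$, the DUC, whatever the smooth loss. That theorem holds the dimension fixed and considers one family of estimators. Its authors list the prediction of risk changes beyond ERM as a limitation.

We show that model size can change the decision. Example 1 below has two candidates with DUCs of 80% and 67%. For a small model, these are the gains of the minimax procedure. For a large model, its gains are 0% and 18%.

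**Our contribution.** Let $d$ be the dimension and $m$ the number of randomly reweighted cells. All sample sizes are of order $m$.

- **ERM in growing dimension.** Theorem 1 extends the DUC theorem from fixed $d$ to $d\log m=o(m)$, with source weights of either sign. It contains the original theorem, and the range of $d$ is sharp up to the logarithm.
- **Exact risk over all procedures.** Theorem 2, our main result, shows that the minimax excess risk in smooth regression is asymptotic to
$$\frac{d\,U}{m}+\gamma^2\,\Pi_d(mJ).$$
Here $\Pi_d$ is Pinsker's risk function, and $U,\gamma,J$ are explicit functions of the shift covariance and the sample sizes.
- **A phase transition.** The DUC depends only on the combination $U+\gamma^2/J$. Corollary 2 locates the dimension at which this combination stops being sufficient and gives the coefficients that replace it.

**Paper outline.** Section 2 describes the model and Section 3 reviews earlier work. Section 4 states the results, Section 5 treats estimation from covariates, and Section 6 discusses limitations. All proofs are in the appendix.

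**Why dimension matters.** A source carries information about the common population and about the target's own perturbation. In a small model both must be learned in every direction. In a large model, smoothness already determines most coefficients of the common population. Only information about the perturbation is useful in those directions.

## 2 Setting

We use the model of Zhang and Rothenhäusler (2025). A *cell system* is a list of laws $Q_1,\dots,Q_m$ for $(X,y)$, with average $P_f$. In their construction, $Q_j$ is the image under a measurable map $h$ of the uniform law on $[(j-1)/m,j/m]$. Every cell system on a standard Borel space arises in this way. We allow $h$ to depend on $m$.

Source $k$ has law
$$P_k=\frac{\sum_j W_j^{(k)}Q_j}{\sum_j W_j^{(k)}},$$
and $P_1$ is the target. The vectors $W_j$ are i.i.d. copies of a fixed vector $W$. Its coordinates have mean one and finite variance, are at least $w_f>0$, and may be dependent. Given the weights, we observe independent i.i.d. samples of sizes $n_k$ from the $P_k$, where $m/n_k\to c_k\in(0,\infty)$. The target is *unperturbed* if $W^{(1)}=1$ almost surely, and *perturbed* otherwise.

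For $K$ sources, let $\Sigma=\operatorname{Cov}(W)$ have first column $\sigma$. Put $C=\operatorname{diag}(c_k)$, $\Omega=\Sigma+C$ and $b=\Omega^{-1}\sigma$. Define
$$U=\Sigma_{11}-\sigma^\top\Omega^{-1}\sigma,\qquad \gamma=1-\mathbf 1^\top b,\qquad J=\mathbf 1^\top\Omega^{-1}\mathbf 1 .$$
Completing the square gives
$$q(v):=\operatorname{Var}(W^{(1)}-v^\top W)+v^\top Cv=U+(v-b)^\top\Omega(v-b),\tag{1}$$
$$V:=\min_{\mathbf 1^\top v=1}q(v)=U+\gamma^2/J .$$
For a perturbed target, $U=q(b)>0$. For an unperturbed target, $b=0$, $U=0$, $\gamma=1$ and $J=1/V$. We add a subscript for the number of sources when needed.

These quantities have a geometric meaning. Represent source $k$ by $W^{(k)}-1$ plus independent centered noise of variance $c_k$. Then $V$ is the squared $L^2$ distance from $W^{(1)}-1$ to the *affine hull* of the sources, and $U$ is the squared distance to their *linear span*. A new source multiplies either quantity by one minus the squared correlation of the corresponding residuals. For the affine hull, this squared correlation is the DUC as defined by Zhang and Rothenhäusler. We write
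$$\rho^2=1-\frac{V_{K+1}}{V_K},\qquad\text{and, for a perturbed target,}\qquad \tilde\rho^2=1-\frac{U_{K+1}}{U_K}.$$

**Notation.**

| Symbol | Meaning |
|---|---|
| $\hat P_k$, $\ \nu\phi$ | Empirical law of sample $k$, and $\int\phi\,d\nu$ |
| $R_1(\theta)$ | Target risk $P_1\ell(\theta,\cdot)$ |
| $\theta_1$, $\theta_f$ | Risk minimizers under $P_1$ and $P_f$ |
| $\bar W^{(k)}$ | $m^{-1}\sum_jW_j^{(k)}$ |
| $E$ | Expectation over weights and samples |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ | Euclidean norm and operator norm |
| $\lesssim$, $\asymp$ | Comparison up to constants that do not depend on $m$ |

## 3 Related work

**Random distribution shift.** The model originates with Jeong and Rothenhäusler (2022). Jeong and Rothenhäusler (2024) derive optimal source weights for ERM. The closest work is Zhang and Rothenhäusler (2025), whose main theorem we extend. More recently, Zhang and Rothenhäusler (2026) find the best linear adjustment to target summaries, and Jin and Rothenhäusler (2026) combine random shifts with deterministic covariate shift. The risk formulas in these papers concern parameters of fixed dimension.

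**Nonparametric and high-dimensional transfer.** Lyubarskaja and Rothenhäusler (2025) obtain nonparametric rates in terms of an effective sample size when the law of $y$ given $X$ is randomly perturbed. This is the nearest precedent for Corollary 2(b). Rates do not determine the constant-factor gain from one more source, which is the quantity we study. Other shift models are treated by Cai and Pu (2024), who give minimax rates, and by Yang et al. (2020) and Kovačević et al. (2026), who give high-dimensional risk formulas for particular estimators. We know of no earlier exact minimax constant in growing dimension for the random shift model.

**Sharp minimax theory and random effects.** The function $\Pi_d$ and the associated shrinkage weights are due to Pinsker (1980). Deriving his lower bound from the van Trees inequality follows Belitser and Levit (1995); see also Gill and Levit (1995). The identity $V=U+\gamma^2/J$ is the classical error decomposition of best linear unbiased prediction (Goldberger, 1962). Our lower bound combines these ideas with a construction of cells for which nonlinear use of the data gives no first-order advantage, whatever the bounded law of the weights.

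## 4 Measuring data usefulness in growing dimension

### 4.1 Weighted empirical risk minimization

Let the loss, the parameter set $\Theta\subset\mathbb R^d$ and the cell system depend on $m$. Change coordinates linearly so that $P_f\nabla^2\ell(\theta_f,\cdot)=I$. With $g=\nabla\ell(\theta_f,\cdot)$, define
$$\tau=P_f|g|^2,\qquad \kappa_m=\frac1{m\tau}\sum_{j=1}^m|Q_jg|^2\in[0,1].$$
The *resolution* $\kappa_m$ is the share of gradient variance that lies between cells.

For $\mathbf 1^\top\beta=1$, let $\hat\theta(\beta)$ minimize $\sum_k\beta_k\hat P_k\ell(\theta,\cdot)$ over $\Theta$. As in the original theorem, we clip the excess risk at a multiple of its natural scale:
$$\mathcal E^K(\beta)=E\min\{R_1(\hat\theta(\beta))-R_1(\theta_1),\ G\tau/m\}.$$

**Theorem 1 (The DUC in growing dimension).** *Assume the conditions of Appendix A.1, and let $\kappa_m\to\kappa$. For every $\beta\in\mathbb R^K$ with $\mathbf 1^\top\beta=1$,*
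$$\lim_{G\to\infty}\limsup_{m\to\infty}\Big|\frac{2m}{\tau}\mathcal E^K(\beta)-\kappa\operatorname{Var}(W^{(1)}-\beta^\top W)-\beta^\top C\beta\Big|=0.$$
*Hence, if $\mathcal E^K$ and $\mathcal E^{K+1}$ use the weights that minimize these limits,*
$$\lim_{G\to\infty}\limsup_{m\to\infty}\Big|\frac{\mathcal E^K-\mathcal E^{K+1}}{\mathcal E^K}-\rho^2(\kappa)\Big|=0,$$
*where $\rho^2(\kappa)$ is the DUC computed with $\kappa\Sigma$ in place of $\Sigma$.*

Appendix A.1 verifies the conditions in the setting of the original theorem, where $\kappa=1$. It also verifies them for least squares and logistic regression with regular designs, bounded weights and $d\log m=o(m)$.

**Remark 1.** The conclusion fails when $d$ is proportional to $m$, even without shift. Least squares with $n$ observations and standard Gaussian covariates and noise has excess risk distributed as a ratio $\chi^2_d/\chi^2_{n-d+1}$ of independent variables. For $d=\lfloor n_1/2\rfloor$, the gain from a second sample is therefore asymptotic to $n_2/(n_1+n_2-d)$, whereas the DUC is the limit of $n_2/(n_1+n_2)$.

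The resolution factor is needed, because $m$ cells cannot resolve many independent directions.

**Corollary 1.** *Under the conditions of Appendix A.1, suppose that $P_f\exp(|v^\top g|/C_0)\le2$ for all unit vectors $v$, and that $\tau/\log^2m\to\infty$. Then $\kappa=0$ for every sequence of cell systems, and the gain in Theorem 1 is*
$$\rho^2(0)=\lim\frac{n_{K+1}}{n_1+\dots+n_{K+1}}.$$

This applies to least squares with $d\gg\log^2m$ independent random signs as covariates and bounded independent noise. We now turn to many smooth features of a fixed set of covariates, where the cells can resolve the whole gradient.

### 4.2 The best possible procedure

Let $e_1,e_2,\dots$ be an orthonormal basis of $L^2([0,1]^p)$. Assume that $\sup|e_i|\lesssim1$ and that $e_i$ has Lipschitz constant $O(i^{1/p})$. Let $a_i>0$ be nondecreasing, with $a_i/i^\alpha$ tending to a positive finite limit for some $\alpha>0$.

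Let $\mathcal P_m$ be the set of all cell systems such that, under $P_f$, the covariate $X$ is uniform on $[0,1]^p$, $|y|\le1$, and
$$E_f[y\mid X]=\sum_{i\ge1}\vartheta_ie_i(X),\qquad \sum_{i\ge1}a_i^2\vartheta_i^2\le1 .$$
The trigonometric basis and a periodic Sobolev ball of smoothness $s$ give $\alpha=s/p$.

We use the loss $(y-\theta^\top e(X))^2$, where $e=(e_1,\dots,e_d)$ and $\theta\in\mathbb R^d$. The minimax excess risk is
$$\mathcal M^K=\inf_{\hat\theta}\sup_{\mathcal P_m}E\big[R_1(\hat\theta)-R_1(\theta_1)\big].$$
There is no clipping. The infimum is over all estimators based on the $K$ samples. They may use $m$, the $a_i$ and the law of $W$, but they do not know the cell system. Pinsker's risk function is
$$\Pi_d(n)=\max\Big\{\sum_{i\le d}\frac{t_i}{1+nt_i}\ :\ t_i\ge0,\ \sum_{i\le d}a_i^2t_i\le1\Big\}.$$

**Theorem 2 (Exact minimax risk under random shift).** *Suppose that $W$ is bounded, $d\to\infty$ and $d\log m=o(m)$. Then*
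$$\mathcal M^K=(1+o(1))\Big\{\frac{d\,U_K}{m}+\gamma_K^2\,\Pi_d(mJ_K)\Big\}.\tag{2}$$
*The explicit estimator (8) in Appendix A.4 attains this risk.*

The three constants have separate roles:

- $U/m$ is the error per direction that would remain even if $P_f$ were known.
- $mJ$ is the effective sample size for learning $P_f$.
- $\gamma$ is the weight that the best prediction places on the estimate of $P_f$.

Smoothness reduces only the second term of (2). This produces a transition at $d_{\rm crit}=m^{1/(2\alpha+1)}$.

**Corollary 2 (Phase transition).** *Under the assumptions of Theorem 2, the gain $(\mathcal M^K-\mathcal M^{K+1})/\mathcal M^K$ has the following limits.*

| | Dimension | Target | Limit |
|---|---|---|---|
| (a) | $d/d_{\rm crit}\to0$ | either | $\rho^2$ |
| (b) | $d/d_{\rm crit}\to\infty$ | unperturbed | $1-(1-\rho^2)^{2\alpha/(2\alpha+1)}$ |
| (c) | $d/d_{\rm crit}\to\infty$ | perturbed | $\tilde\rho^2$ |

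*The limit in (b) also holds when the procedure may output any prediction function and excess risk is measured against $E_f[y\mid X]$.*

In the critical window $d\asymp d_{\rm crit}$, the gain is read directly from (2).

**Remark 2.** Theorem 2 is unchanged if the cells must form a partition of the data space. It is also unchanged if the analyst receives $O(m)$ extra unlabeled observations from each source, including the candidate. See Appendix B.5.

**Example 1 (reversed ranking).** For $K=1$,
$$\rho^2=\frac{c_1}{c_1+c_2+\operatorname{Var}(W^{(2)}-W^{(1)})}.$$
Let $c_1=8$, and let $W^{(1)}$ equal $1/2$ or $3$ with probabilities $4/5$ and $1/5$. Its variance is one, so $1/U_1=1+1/8$.

- *Candidate A* is a large unshifted sample, with $W^{(2)}=1$ and $c_2=1$. Then $\rho^2=80\%$. However, $U_2=U_1$, so $\tilde\rho^2=0$.
- *Candidate B* is a smaller target sample, with $W^{(2)}=W^{(1)}$ and $c_2=4$. Then $\rho^2\approx67\%$. Here $1/U_2=1+1/8+1/4$, so $\tilde\rho^2=2/11\approx18\%$.

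Candidate A is better in regime (a), and candidate B is better in regime (c). As $c_1\to\infty$, the DUC of A tends to one while its value in regime (c) stays zero.

**Example 2 (a valuable source with small DUC).** Let $W^{(1)}$ be uniform on $\{1/2,3/2\}$ and $W^{(2)}=2-W^{(1)}$. Take $c_1=10^{-2}$ and $c_2=10^{-4}$. Then $\rho^2\approx1\%$, while $\tilde\rho^2=10^4/(4+10^2+10^4)\approx99\%$. The candidate is far from the target, but it reveals the target's perturbation in every direction where $P_f$ is nearly known.

**Example 3 (unperturbed target).** In regime (b) the DUC ranks sources correctly but overstates their value. For smoothness $s=2$ and $p=4$ covariates, a DUC of 75% corresponds to a gain of 50%.

## 5 Estimation of the new coefficients

Like the DUC, the constants in (2) can be estimated before outcomes are collected.

**Proposition 1.** *Let the cells come from a fixed map $h$. Let $\psi_1,\psi_2,\dots$ be functions of $X$ that are centered and orthonormal under $P_f$. Put $Z_l=(\hat P_k\psi_l)_k$ and $\hat S=L^{-1}\sum_{l\le L}Z_lZ_l^\top$. Then, for every $\delta>0$,*
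$$\lim_{L\to\infty}\limsup_{m\to\infty}\Pr(\|m\hat S-\Omega\|>\delta)=0 .$$

Substituting $\hat S$ for $\Omega$ and $\hat S-\operatorname{diag}(1/n_k)$ for $\Sigma$ in Section 2 gives estimates of $U/m$, $\gamma$ and $mJ$. The value of $m$ is not needed.

Centering under $P_f$ matters here. Replacing $\Sigma$ by $\Sigma+t\mathbf 1\mathbf 1^\top$ leaves the DUC and the covariances of all differences between sources unchanged. It replaces $U$ by $\min_v\{q(v)+t(1-\mathbf 1^\top v)^2\}$, which tends to $V$ as $t\to\infty$. Those covariances therefore do not determine $\tilde\rho^2$.

## 6 Discussion

For weighted ERM, the DUC formula holds up to nearly proportional dimension, after correction for resolution. For the best procedure in smooth regression, it is exact below a critical dimension. Above that dimension, the choice of source should depend on whether the target is itself perturbed.

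Several restrictions remain. Theorem 1 keeps the clipping of the original result. Theorem 2 assumes squared loss, bounded weights and a known covariate law under $P_f$. It is a worst-case statement over cell systems, and its estimator uses the true $\Sigma$ and the true smoothness class. We do not prove adaptation to these quantities, and we do not treat $d\asymp m$.

# Appendix

## A Details of main results

### A.1 Technical conditions for Theorem 1

Write $A=\nabla^2\ell(\theta_f,\cdot)$. We assume $P_fg=0$, $P_fA=I$ and $\tau>0$. For $u\in\Theta-\theta_f$, put
$$\Lambda_u=\ell(\theta_f+u,\cdot)-\ell(\theta_f,\cdot)-u^\top g .$$
The following conditions hold with a constant $C_0$ that does not depend on $m$.

1. The set $\Theta$ is compact and lies between the balls of radii $1/C_0$ and $C_0$ around $\theta_f$. The loss is continuous in $\theta$, and
$$P_f\Lambda_u\ge|u|^2/C_0,\qquad P_f\sup_{|u-u'|\le m^{-C_0}}|\Lambda_u-\Lambda_{u'}|\to0.$$
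2. There is a matrix-valued function $M$ of $(X,y)$ with $-M\preceq A\preceq M$ and
$$|\Lambda_u-\tfrac12u^\top Au|\le\min\{u^\top Mu,\ (u^\top Mu)^{3/2}\}.$$
3. Under $P_f$, the variables $|g|^2/\tau$ and $v^\top Mv$ are uniformly integrable over $m$ and unit vectors $v$.
4. We have $d\log m=o(m)$ and $\tau=o(m)$. There are $B_m,w_m\ge1$ with
$$P_f\big[\|M\|1\{\|M\|>B_m\}\big]\to0,\qquad m\Pr(\max_kW^{(k)}>w_m)\to0,\qquad B_mw_m\log(2d)=o(m).$$

**The original setting.** There, $d$, $\ell$ and $h$ are fixed, $\Theta$ is compact, and $\ell$ is bounded and twice continuously differentiable. The Hessian is Lipschitz near the unique minimizer $\theta_f$, with constant $L\in L^2(P_f)$, and its mean is invertible. As in the original proof, $\theta_f$ is interior and $\tau>0$.

Taylor's formula and boundedness give $|g|+\|A\|\lesssim1+L$. Hence $|\Lambda_u-\frac12u^\top Au|\lesssim(1+L)|u|^3$ on all of $\Theta-\theta_f$. Taking expectations shows that $P_fg=0$ and that the mean Hessian is positive definite. Conditions 2 and 3 hold with $M$ a large multiple of $(1+L)I$. Condition 1 follows from this expansion, uniqueness, compactness and dominated convergence. Condition 4 holds with $B_m=m^{1/4}$ and $w_m=m^{1/2}$. Finally, $\kappa_m\to1$, because the interval averages of $g\circ h$ converge to $g\circ h$ in $L^2$.

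**Generalized linear losses.** Let $\ell=\varphi(\theta^\top x,y)$, with $0\le\varphi''\lesssim1$ and $|\varphi'''|\lesssim1$. In the normalized coordinates, assume
$$|x|^2\lesssim d,\qquad \sup_{|v|=1}P_f(v^\top x)^4\lesssim1,\qquad P_f\varphi'(\theta_f^\top x,y)^4\lesssim1,\qquad \tau\asymp d.$$
Let $\Theta$ be compact, convex and between two balls as above. Let $W$ be bounded and $d\log m=o(m)$.

Conditions 2–4 hold with $M$ a multiple of $xx^\top$ and $B_m\asymp d$. We have $P_f\Lambda_u\ge|u|^2/2-O(|u|^3)$, and convexity extends the quadratic growth to all of $\Theta$. Since $\Lambda_u$ is $O(d)$-Lipschitz in $u$, Condition 1 holds as well.

### A.2 Proof of Theorem 1

First let $\nu$ be $P_1$ or one of the $\hat P_k$. Truncate $A$ and $M$ to the set $\{\|M\|\le B_m\}$. The discarded parts have expected norm $o(1)$, because $E\nu=P_f$. Lemma 2(a) and Condition 4 then give
$$\|(\nu-P_f)A\|+\|(\nu-P_f)M\|=o_p(1).\tag{3}$$

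*Tails.* Fix $T>0$. The unit sphere has an $m^{-2}$-net of size $e^{O(d\log m)}=e^{o(m)}$, and $P_f\|M\|\le P_f\operatorname{tr}M\lesssim d$. By Lemma 2(b), $(\nu-P_f)\min(v^\top Mv,T)\to0$ in probability, uniformly over unit $v$. Together with (3), this gives
$$\sup_{|v|=1}\nu(v^\top Mv-T)_+\le\psi(T)+o_p(1),\tag{4}$$
where $\psi(T)=\sup_{m,v}P_f(v^\top Mv-T)_+$. By Condition 3, $\psi(T)\to0$ as $T\to\infty$.

*Global control.* With $v=u/|u|$, we have $|\Lambda_u|\le2C_0^2\,v^\top Mv$. Clip $\Lambda_u$ at $\pm2C_0^2T$. The clipped functions obey a uniform law of large numbers, by Lemma 2(b) on an $m^{-C_0}$-net and Condition 1. The clipping error is at most $2C_0^2(v^\top Mv-T)_+$. Using (4) and letting $T\to\infty$,
$$\sup_u|(\nu-P_f)\Lambda_u|=o_p(1).\tag{5}$$

*Local control.* For $x\ge0$ we have $\min(x,\delta x^{3/2})\le\delta(2T)^{3/2}+2(x-T)_+$. Apply this with $x=v^\top Mv$. Condition 2, (3) and (4) show that, for every sequence $\delta_m\to0$,
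$$\sup_{0<|u|\le\delta_m}\big|\nu\Lambda_u/|u|^2-\tfrac12\big|=o_p(1).\tag{6}$$
By linearity, (5) and (6) also hold for $\nu=\hat P_\beta:=\sum_k\beta_k\hat P_k$, whatever the signs of the $\beta_k$.

*Expansion.* Let $u_\nu$ minimize $u^\top\nu g+\nu\Lambda_u$. Lemma 1 gives $|\nu g|=O_p(\sqrt{\tau/m})=o_p(1)$. The minimum is at most zero, so (5) and quadratic growth give $|u_\nu|=o_p(1)$. Then (6) gives $|u_\nu|=O_p(\sqrt{\tau/m})$.

The point $u=-\nu g$ is feasible with probability tending to one. Comparing the criterion at this point and at $u_\nu$ yields $|u_\nu+\nu g|^2=o_p(\tau/m)$. We apply this to $\hat P_\beta$ and $P_1$, and use (6) once more for $P_1$:
$$R_1(\hat\theta(\beta))-R_1(\theta_1)=\tfrac12|(\hat P_\beta-P_1)g|^2+o_p(\tau/m).$$
By Lemma 1, the variables $(m/\tau)|(\hat P_\beta-P_1)g|^2$ are uniformly integrable, and their means tend to $\kappa\operatorname{Var}(W^{(1)}-\beta^\top W)+\beta^\top C\beta$. This proves the first assertion. The minimum over $\beta$ is the positive number $V$ computed with $\kappa\Sigma$, which gives the second. ∎

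### A.3 Proof of Corollary 1

Since $Q_j\le mP_f$, Jensen's inequality gives $\exp(v^\top Q_jg/C_0)\le2m$ for every unit $v$. Thus $|Q_jg|\le C_0\log(2m)$ and $\kappa_m\le C_0^2\log^2(2m)/\tau\to0$. At $\kappa=0$ we have $V_K=(\sum_{k\le K}1/c_k)^{-1}$. ∎

### A.4 Proof of Theorem 2

Let $s_i$ and $t_i^*$ be given by Lemma 3 with $n=mJ$. Put $d_0=\min(d,\lceil d_{\rm crit}\rceil)$. Let $d_*=d$ for a perturbed target and $d_*=d_0$ otherwise. The right side of (2) is of order $d_*/m$, so errors of size $o(d_*/m)$ can be ignored.

Call an event *negligible* if its probability decays faster than every power of $m$. A variable bounded by a power of $m$ contributes $o(1/m)$ to expectations on such an event.

Put $\Gamma_1=P_1ee^\top$ and $\hat\Gamma_k=\hat P_kee^\top$. Apply Lemma 2(a) with $A=M=ee^\top$ and $B\asymp d$. For each fixed $\delta>0$, uniformly over $\mathcal P_m$,
$$\{\|\Gamma_1-I\|>\delta\}\ \text{ and }\ \{\|\hat\Gamma_k-I\|>\delta\}\ \text{ are negligible.}\tag{7}$$
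Because the weights are bounded above and below, $dP_1/dP_f\asymp1$. Hence $\|\Gamma_1\|+\|\Gamma_1^{-1}\|\lesssim1$ and $|\theta_1|^2\lesssim\theta_1^\top\Gamma_1\theta_1\le P_1y^2\le1$.

Write $\vartheta=(\vartheta_1,\dots,\vartheta_d)$ and $\eta=(y-\vartheta^\top e)e$. Then $P_f\eta=0$ and
$$\theta_1=\vartheta+\Gamma_1^{-1}P_1\eta,\qquad R_1(\theta)-R_1(\theta_1)=(\theta-\theta_1)^\top\Gamma_1(\theta-\theta_1).$$

#### Upper bound

Since $\operatorname{Var}_f(y\mid X)\le1$ and $\sum_{i>d}\vartheta_i^2\le a_{d+1}^{-2}$, we have $P_f\eta_i^2\le1+o(1)$ uniformly.

Define the pilot estimator $\tilde\theta_i=1\{i\le d_0\}\hat P_1[ye_i]$. Lemma 1 and the ellipsoid constraint give $E|\tilde\theta-\vartheta|^2\lesssim d_0/m$. Our estimator is
$$\hat\theta_i=\sum_kv_{ik}Z_{ki},\qquad Z_k=\tilde\theta+\hat P_k[(y-\tilde\theta^\top e)e],\qquad v_i=b+\gamma s_i\frac{\Omega^{-1}\mathbf 1}{J}.\tag{8}$$
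We have $Z_k=\vartheta+\hat P_k\eta+(I-\hat\Gamma_k)(\tilde\theta-\vartheta)$ and $\mathbf 1^\top v_i=1-\gamma(1-s_i)$. Therefore
$$(\hat\theta-\theta_1)_i=-\gamma(1-s_i)\vartheta_i+\Big(\sum_kv_{ik}\hat P_k-P_1\Big)\eta_i+\mathrm{rem}_i .$$

The remainder consists of the terms $(I-\hat\Gamma_k)(\tilde\theta-\vartheta)$, with bounded coordinate multipliers, and the term $(I-\Gamma_1^{-1})P_1\eta$. The last term vanishes for an unperturbed target. Otherwise $E|P_1\eta|^2\lesssim d/m$. In both cases (7) gives $E|\mathrm{rem}|^2=o(d_*/m)$.

By (1), $q(v_i)=U+\gamma^2s_i^2/J$. Also $\sum_i(|v_i|^2+\Sigma_{11})\lesssim d_*$, and Jensen's inequality gives $m^{-1}\sum_j(Q_j\eta_i)^2\le P_f\eta_i^2$. Lemma 1 now yields
$$E|\hat\theta-\theta_1|^2\le\frac{dU}{m}+\gamma^2\sum_{i\le d}\Big\{(1-s_i)^2\vartheta_i^2+\frac{s_i^2}{mJ}\Big\}+o(d_*/m).$$
The sum is at most $\Pi_d(mJ)$ by Lemma 3. By (7), the same bound holds for the excess risk.

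#### Lower bound

Fix $\delta\in(0,1/2)$ and $B>0$. Constants may depend on both until the final step. Put $\varepsilon=1/\log m$ and $r=2\lfloor\log m\rfloor$.

**Step 1: the prior.** Choose a symmetric, compactly supported $C^1$ density with variance $1-\delta$ and Fisher information at most $1+2\delta$. A rescaled smooth truncation of a Gaussian density has these properties, since $(1-\delta)(1+2\delta)>1$. Let $\zeta_i$ be i.i.d. with this density. Set
$$t_i=\min(t_i^*,B/m),\qquad \vartheta_i=\sqrt{t_i}\,\zeta_i\quad(i\le d).$$
Let $f_\vartheta$ be $\vartheta^\top e$ clipped to $[-\varepsilon,\varepsilon]$, and let
$$\mathcal G=\Big\{\sum_ia_i^2\vartheta_i^2\le1,\ \ \sup_x|\vartheta^\top e(x)|<\varepsilon\Big\}.$$

The complement of $\mathcal G$ is negligible. For the first condition, the sum has mean at most $1-\delta$. Its terms have ranges $O(d_0^{2\alpha}/m)=O(1/d_{\rm crit})$, and these ranges add up to $O(1)$. Hoeffding's inequality therefore applies. For the second condition, Hoeffding's inequality gives $\Pr(|\vartheta^\top e(x)|>\varepsilon/2)\le2\exp(-c\varepsilon^2m/d_0)$ at each $x$. The Lipschitz bounds reduce the supremum to a grid of polynomial size.

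**Step 2: the cells.** Take a measure-preserving map $[0,1]\to[0,1]^p$ that is Hölder of order $1/p$, such as Hilbert's space-filling curve. Group the cells into consecutive blocks of size $r$, with at most one shorter block at the end. Block $l$ corresponds to a subinterval of $[0,1]$. Let $\mu_l$ be the image of the uniform law on that subinterval, and put $\bar e_{il}=\mu_le_i$.

For $i\le d$, the oscillation of $e_i$ on the support of $\mu_l$ is $O((dr/m)^{1/p})=o(1)$. Hence, uniformly in $i$,
$$\frac rm\sum_{l\text{ full}}\bar e_{il}^2\to1.\tag{9}$$

In each full block, give half of the cells the sign $\varsigma_j=1$ and the others $\varsigma_j=-1$. In the short block put $\varsigma_j=0$. For $j$ in block $l$, define $Q_j$ by
$$X\sim\mu_l,\qquad y\in\{-1,1\},\qquad E[y\mid X]=f_\vartheta(X)+(1-\varepsilon)\varsigma_j .$$
Under $P_f$, the covariate is uniform and the regression function is $f_\vartheta$. On $\mathcal G$ this system belongs to $\mathcal P_m$.

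Define the $K$-vectors $T_l=\sum_{j\in l}W_j$ and $D_l=\sum_{j\in l}\varsigma_jW_j$, and put
$$\xi_i=\frac1m\sum_l\bar e_{il}D_l^{(1)}.$$
On $\mathcal G$ we have $P_1\eta=(1-\varepsilon)\xi/\bar W^{(1)}$. For an unperturbed target $\xi=0$, and otherwise $E|\xi|^2\lesssim d/m$. By (7) and Hoeffding's inequality for $\bar W^{(1)}$,
$$E\big[1_{\mathcal G}|\theta_1-\vartheta-\xi|^2\big]=o(d_*/m).$$

Projecting an estimator onto a fixed ball that contains $\theta_1$ can only reduce its distance to $\theta_1$. By (7) and Minkowski's inequality, it therefore suffices to bound $E|\hat\theta-\vartheta-\xi|^2$ from below for bounded estimators. From now on, $E$ includes the prior.

**Step 3: Poisson sampling.** Put $\lambda_k=(1+\delta)/c_k$. Replace sample $k$ by a Poisson process with conditional intensity $\lambda_k\sum_jW_j^{(k)}Q_j$, and reveal the block of each point. Outside a negligible event the process has at least $n_k$ points, and a random subsample reproduces the original data. It is thus enough to prove the bound in this experiment, where randomization can be removed by Jensen's inequality. Given $\vartheta$, the pairs (weights, data) of different blocks are independent.

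**Step 4: a van Trees argument for the random target.** Fix $i$ with $t_i>0$. The joint law of the weights and covariates does not depend on $\vartheta$. Given these and $\vartheta$, the labels are independent. A label from source $k$ in block $l$ has mean
$$\pi=f_\vartheta(X)+(1-\varepsilon)D_l^{(k)}/T_l^{(k)} .$$
Since the weights are bounded above and below, $|\pi|$ is bounded away from one for large $m$. The conditional likelihood is Lipschitz in $\vartheta_i$, with score $S=\sum_lS_l$, where
$$S_l=\sum_{\text{points of block }l}1\{|\vartheta^\top e(X)|<\varepsilon\}\,e_i(X)\frac{y-\pi}{1-\pi^2}.$$
Let $S_{\rm pr}$ be the prior score of $\vartheta_i$. In a full block, $T_l^{(k)}/r\to1$ and $D_l^{(k)}/r\to0$ in probability, and both are bounded. Hence
$$E(S+S_{\rm pr})^2=ES^2+ES_{\rm pr}^2\le m\{\mathbf 1^\top\lambda+o(1)\}+(1+2\delta)/t_i .$$

Write $\Delta_i=\hat\theta_i-\vartheta_i-\xi_i$. Integration by parts in $\vartheta_i$, with the weights and covariates held fixed, gives $E[\Delta_i(S+S_{\rm pr})]=1$. For any real $\omega$, the variable $\Delta_i-\omega(S+S_{\rm pr})/m$ is a function of the data and $\vartheta$, minus $\xi_i+\omega S/m$. Its second moment is therefore at least $E\operatorname{Var}(\xi_i+\omega S/m\mid\text{data},\vartheta)$. Expanding the square and using independence of the blocks,
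$$mE\Delta_i^2\ge2\omega-\omega^2\Big(\mathbf 1^\top\lambda+\frac{1+2\delta}{mt_i}+o(1)\Big)+\frac1m\sum_{l\text{ full}}E\operatorname{Var}\big(\bar e_{il}D_l^{(1)}+\omega S_l\mid\text{data},\vartheta\big).\tag{10}$$
If $t_i=0$, the same bound holds with $\omega=0$ and the first two terms omitted.

**Step 5: one block.** Put $\Omega_\delta=\Sigma+\operatorname{diag}(1/\lambda_k)$, $\Psi=\Sigma-\Sigma\Omega_\delta^{-1}\Sigma$ and $\iota=(1,0,\dots,0)^\top$. We claim that
$$\frac1rE\Big[\operatorname{Var}\big(\bar e_{il}D_l^{(1)}+\omega S_l\mid\text{data},\vartheta\big)\,\Big|\,\vartheta\Big]\ge\bar e_{il}^2\,(\iota-\omega\lambda)^\top\Psi(\iota-\omega\lambda)-o(1),\tag{11}$$
uniformly over $i\le d$, full blocks $l$, $\vartheta\in\mathcal G$ and bounded $\omega$. It suffices to prove this along any sequence of such choices for which $\bar e_{il}$ and $\omega$ converge. We drop the indices $i$ and $l$.

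Let $N_k$ be the number of points from source $k$ in the block, and $Y_k$ the sum of their labels. Uniformly over the block, $e_i(X)/(1-\pi^2)=\bar e+o_p(1)$. A conditional variance bound shows that the block score equals $\bar e\sum(y-\pi)+o_p(\sqrt r)$. Moreover, $\varepsilon r=o(\sqrt r)$, $N_k/T^{(k)}\to\lambda_k$ in probability, and $|D|=O_p(\sqrt r)$. The block score is therefore
$$\bar e\sum_k(Y_k-\lambda_kD^{(k)})+o_p(\sqrt r).$$
The $Y_k$ are observed. Thus, for each fixed $G$, the left side of (11) is at least, up to $o(1)$, the smallest risk for estimating $\bar e(\iota-\omega\lambda)^\top D/\sqrt r$ under squared loss clipped at $G$.

For this bounded loss we may replace $f_\vartheta$ by zero. Indeed, the Kullback–Leibler divergence between the two joint laws of the block's weights and data is $O(r\varepsilon^2)=o(1)$.

After this replacement, the positions of the points carry no information. Given the weights, the numbers of labels $\pm1$ from source $k$ are independent Poisson variables with means
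$$\frac{r\lambda_k}2\Big(1+\frac{u_\pm^{(k)}}{\sqrt r}\Big),\qquad u_\pm=\frac{T-r\mathbf 1\pm(1-\varepsilon)D}{\sqrt r}.$$
By the central limit theorem, $u_\pm$ converge jointly in law to $\bar T\pm\bar D$, where $\bar T$ and $\bar D$ are independent $N(0,\Sigma)$ vectors. Also $D/\sqrt r=(u_+-u_-)/2+o_p(1)$.

We apply Lemma 4. In its Gaussian experiment, half the difference of the two observed vectors is $\bar D$ plus noise with covariance $\operatorname{diag}(1/\lambda_k)$. Their sum is independent of $\bar D$ and of this noise. The posterior covariance of $\bar D$ is therefore $\Psi$. Letting $G\to\infty$ proves (11).

**Step 6: summation.** Define $U_\delta,\gamma_\delta,J_\delta$ as in Section 2, with $\Omega_\delta$ in place of $\Omega$. Since $(\Omega_\delta-\Sigma)\lambda=\mathbf 1$, we have $\Psi\lambda=\Sigma\Omega_\delta^{-1}\mathbf 1$. It follows that
$$(\iota-\omega\lambda)^\top\Psi(\iota-\omega\lambda)=U_\delta-2\omega(1-\gamma_\delta)+\omega^2(\mathbf 1^\top\lambda-J_\delta).$$
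Combining (9)–(11),
$$mE\Delta_i^2\ge U_\delta+2\omega\gamma_\delta-\omega^2\Big(J_\delta+\frac{1+2\delta}{mt_i}\Big)-o(1).$$
The maximizing $\omega$ satisfies $|\omega|\le|\gamma_\delta|/J_\delta$, so the error is uniform in $i$. For all $i\le d$, including those with $t_i=0$, we obtain
$$E\Delta_i^2\ge\frac{U_\delta}m+\frac{\gamma_\delta^2\,t_i}{1+2\delta+mJ_\delta t_i}-o(1/m).$$

Sum over all $i\le d$ for a perturbed target, and over the $O(d_0)$ indices with $t_i>0$ otherwise. The total error is $o(d_*/m)$. Finally,
$$\sum_i\frac{t_i}{1+2\delta+mJ_\delta t_i}\ge\min\Big(\frac1{1+2\delta},\frac J{J_\delta}\Big)\frac{BJ}{1+BJ}\,\Pi_d(mJ).$$
Let $m\to\infty$, and then $B\to\infty$ and $\delta\to0$. This gives the lower bound in (2). ∎

### A.5 Proof of Corollary 2

We combine (2) with Lemma 3. In (a), $\Pi_d(mJ)\sim d/(mJ)$, so $\mathcal M^K\sim dV_K/m$. In (b), $\mathcal M^K\sim c_*(V_K/m)^{2\alpha/(2\alpha+1)}$, where $c_*$ does not depend on $K$. In (c), $\Pi_d(mJ)=o(d/m)$, so $\mathcal M^K\sim dU_K/m$. Taking ratios gives the table.

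For the last assertion, $P_1=P_f$. The excess risk of any prediction function is then its squared $L^2$ distance from $E_f[y\mid X]$. This is at least the squared error of its first $d$ coefficients, so the lower bound carries over. For the estimator (8), the additional error is at most $a_{d+1}^{-2}=o(d_{\rm crit}/m)$. ∎

### A.6 Proof of Proposition 1

Apply Lemma 1 of Zhang and Rothenhäusler (2025), with an auxiliary unperturbed population as the target. It states that, for fixed $h$ and $\phi_k\in L^2(P_f)$, the vector $(\sqrt m(\hat P_k-P_f)\phi_k)_k$ is asymptotically centered Gaussian with covariances $\Omega_{kk'}\operatorname{Cov}_f(\phi_k,\phi_{k'})$. By the Cramér–Wold device, $\sqrt mZ_1,\dots,\sqrt mZ_L$ converge jointly to independent $N(0,\Omega)$ vectors. The law of large numbers in $L$ completes the proof. ∎

## B Proofs of supporting results

In Lemmas 1 and 2, $\nu$ denotes any $P_k$ or $\hat P_k$.

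### B.1 Second moments

**Lemma 1.** *We have $E\nu=P_f$. Let $\phi$ be vector-valued and square-integrable, with $P_f\phi=0$. Then $mE|\nu\phi|^2\lesssim P_f|\phi|^2$. Uniformly over $\phi$, the cell system and $v\in\mathbb R^K$,*
$$mE\Big|\Big(\sum_kv_k\hat P_k-P_1\Big)\phi\Big|^2=\operatorname{Var}(W^{(1)}-v^\top W)\frac1m\sum_j|Q_j\phi|^2+\big\{v^\top Cv+o(1)(|v|^2+\Sigma_{11})\big\}P_f|\phi|^2 .$$
*If $\phi$ depends on $m$ and $|\phi|^2$ is uniformly integrable under $P_f$, then $m|\nu\phi|^2$ is uniformly integrable.*

*Proof.* The vectors $\tilde W_j=(W_j^{(k)}/\bar W^{(k)})_k$ are exchangeable and sum to $m\mathbf 1$. Hence $E\tilde W_j=\mathbf 1$ and $\operatorname{Cov}(\tilde W_1,\tilde W_2)=-\operatorname{Cov}(\tilde W_1)/(m-1)$. Since $\sum_jQ_j\phi=0$,
$$mE\langle P_k\phi,P_{k'}\phi\rangle=\Sigma^{(m)}_{kk'}\frac1m\sum_j|Q_j\phi|^2,\qquad \Sigma^{(m)}=\frac m{m-1}\operatorname{Cov}(\tilde W_1).$$
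Dominated convergence, with $\tilde W_1\le W_1/w_f$, gives $\Sigma^{(m)}\to\Sigma$. If $\Sigma_{11}=0$, the first row and column of both matrices vanish.

Given the weights, the sampling errors are independent and centered. Moreover,
$$E|(\hat P_k-P_k)\phi|^2=\big(P_f|\phi|^2-E|P_k\phi|^2\big)/n_k.$$
These identities give the moment statements.

For uniform integrability, split $\phi$ into a bounded centered part and a centered part with small $L^2$ norm. The moment bound controls the second part, so we may assume that $|\phi|$ is bounded. Then $\sqrt m(\hat P_k-P_k)\phi$ has a bounded fourth moment, whatever the dimension. Also
$$|P_k\phi|\le\frac1{mw_f}\Big|\sum_j(W_j^{(k)}-1)Q_j\phi\Big|.$$
Split $W_j^{(k)}-1$ in the same way. After scaling by $\sqrt m$, the bounded part contributes a bounded fourth moment and the other part a small second moment. ∎

### B.2 Laws of large numbers

**Lemma 2.** *(a) Let $A$ and $M$ be symmetric $d\times d$ matrix functions with $-M\preceq A\preceq M$, $\|M\|\le B$ and $\|P_fM\|\lesssim1$. There is $c>0$ such that, for $w\ge1$ and $\delta\in(0,1)$,*
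$$\Pr(\|(\nu-P_f)A\|>\delta)\lesssim d\,e^{-c\delta^2m/(wB)}+m\Pr(\max_kW^{(k)}>w).$$
*(b) For any collection of $e^{o(m)}$ uniformly bounded real functions, $\max_\phi|(\nu-P_f)\phi|=o_p(1)$.*

*Proof.* For any function $\phi$ and constant $a$,
$$(P_k-P_f)\phi=\frac1{m\bar W^{(k)}}\sum_j(W_j^{(k)}-a)(Q_j-P_f)\phi,\qquad \bar W^{(k)}\ge w_f.\tag{12}$$

(a) We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $Y_j$ are independent centered symmetric $d\times d$ matrices with $\|Y_j\|\le R$ and $\|\sum_jEY_j^2\|\le s^2$, then
$$\Pr\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2s^2+2Rt/3}\Big).$$
We can write $A=M^{1/2}HM^{1/2}$ with $\|H\|\le1$, so $A^2\preceq BM$. Consequently
$$\frac1m\sum_j\big((Q_j-P_f)A\big)^2\preceq P_fA^2\preceq B\,P_fM.$$
In the sum in (12), replace $W_j^{(k)}$ by $\min(W_j^{(k)},w)$ and let $a$ be the mean of this truncated weight. Bernstein's inequality with $R\lesssim wB/m$ and $s^2\lesssim B/m$ proves the claim for $P_k$, both for $A$ and for $M$.

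Now condition on weights for which $\|P_kM\|\le\|P_fM\|+1$. A second application, with $R\lesssim B/m$ and $s^2\lesssim B/m$, bounds $(\hat P_k-P_k)A$.

(b) In (12), split each weight at a fixed level $w$. Uniformly in $\phi$, the upper parts contribute at most a constant times $m^{-1}\sum_j(W_j^{(k)}-w)_+$. The mean of this bound tends to zero as $w\to\infty$. The centered lower parts and the sampling error exceed any fixed level with probability $O(e^{-cm})$, by Hoeffding's inequality. A union bound finishes the proof. ∎

### B.3 Pinsker's weights

The following facts are classical (Pinsker, 1980). We include a proof for the truncated ellipsoid. Call $t$ *feasible* if $t_i\ge0$ and $\sum_{i\le d}a_i^2t_i\le1$.

**Lemma 3.** *Let $n\asymp m$ and $d_0=\min(d,\lceil d_{\rm crit}\rceil)$. There are $s_i\in[0,1]$ and a maximizer $t^*$ for $\Pi_d(n)$, both supported on the first $O(d_0)$ indices, such that*
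$$\sum_{i\le d}\{(1-s_i)^2t_i+s_i^2/n\}\le\Pi_d(n)\quad\text{for all feasible }t.$$
*Moreover, $\Pi_d(n)\asymp d_0/m$. If $d/d_{\rm crit}\to0$, then $\Pi_d(n)\sim d/n$. If $d/d_{\rm crit}\to\infty$, then $\Pi_d(n)\sim c_*n^{-2\alpha/(2\alpha+1)}$, where $c_*>0$ depends only on $(a_i)$.*

*Proof.* Let $x>0$ solve $\sum_{i\le d}a_i(1-xa_i)_+=nx$. Put $s_i=(1-xa_i)_+$ and $t_i^*=s_i/(nxa_i)$. Then $t^*$ is feasible, $t_i^*/(1+nt_i^*)=s_i/n$, and $nx^2=\sum_is_i(1-s_i)$. For feasible $t$,
$$\sum_i\frac{t_i}{1+nt_i}\le\sum_i\Big\{(1-s_i)^2t_i+\frac{s_i^2}n\Big\}\le x^2+\sum_i\frac{s_i^2}n=\sum_i\frac{s_i}n .$$
Hence $t^*$ is a maximizer and $\Pi_d(n)=\sum_is_i/n$.

If $i_0$ is the last index with $s_i>0$, then $n\ge\sum_{i\le i_0}a_i(a_{i_0}-a_i)$. For large $i_0$ this sum has order $i_0^{2\alpha+1}$. Thus $i_0\lesssim d_0$ and $\Pi_d(n)\lesssim d_0/m$. For the reverse bound, take $t_i=c/m$ for $i\le d_0$, with $c$ small.

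If $d/d_{\rm crit}\to0$, the feasible choice $t_i=1/(da_d^2)$ has $nt_i\to\infty$, so $\Pi_d(n)\sim d/n$. If $d/d_{\rm crit}\to\infty$, then eventually $i_0<d$, and $x\to0$. Riemann sums give $nx\sim c'x^{-1-1/\alpha}$ and $\sum_is_i\sim c''x^{-1/\alpha}$, with positive constants depending only on $(a_i)$. Eliminating $x$ gives the last claim. ∎

### B.4 A Gaussian lower bound for mixed Poisson counts

The next lemma is a version of Le Cam's local asymptotic normality argument.

**Lemma 4.** *Let $r\to\infty$, and let random vectors $u_r\in\mathbb R^L$ converge in law to a centered Gaussian vector $u$. Given $u_r$, let $N_1,\dots,N_L$ be independent Poisson variables with means $r\lambda_l(1+u_{r,l}/\sqrt r)$, for fixed $\lambda_l>0$. Let $Z$ be $u$ plus independent $N(0,\operatorname{diag}(1/\lambda_l))$ noise. For all $w\in\mathbb R^L$, $G>0$ and estimators $\hat a_r(N)$,*
$$\liminf_rE\min\{(\hat a_r-w^\top u_r)^2,G\}\ge E\min\{(w^\top u-E[w^\top u\mid Z])^2,G\}.$$

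*Proof.* Let $E_0$ denote expectation at parameter zero, and put $Z_{r,l}=(N_l-r\lambda_l)/(\lambda_l\sqrt r)$. At parameter zero, $Z_r$ converges in law to $N(0,\operatorname{diag}(1/\lambda_l))$. The likelihood ratio of parameter $x$ against zero is a function $\mathcal L_r(x,Z_r)$. Uniformly on compact sets,
$$\mathcal L_r(x,z)\to\mathcal L(x,z)=\exp\sum_l\lambda_l(x_lz_l-x_l^2/2).$$
Take a continuous, compactly supported function $\chi$ with values in $[0,1]$. The risk of $\hat a_r$ is at least $E_0F_r(Z_r)$, where
$$F_r(z)=\inf_a\int\chi(x)\mathcal L_r(x,z)\min\{(a-w^\top x)^2,G\}\,\Pr(u_r\in dx).$$
Define $F$ in the same way from $\mathcal L$ and $u$. Its integrands are uniformly bounded and equicontinuous in $x$, over $a\in\mathbb R$ and $z$ in a compact set. Hence $F_r\to F$ locally uniformly. Since $F$ is continuous and $F_r\ge0$, we get $\liminf E_0F_r(Z_r)\ge E_0F(Z)$.

The last quantity is at least the Bayes risk in the Gaussian experiment minus $G\,E[1-\chi(u)]$. The posterior is Gaussian, so the posterior mean attains that Bayes risk. Let $\chi\uparrow1$. ∎

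### B.5 Proof of Remark 2

*Partitions.* Fix a system in $\mathcal P_m$. The functions $p_j=m^{-1}dQ_j/dP_f$ are nonnegative and sum to one, and $P_f$ is nonatomic. By the theorem of Dvoretzky, Wald and Wolfowitz (1951), for any finite list of integrable functions $\phi$ there is a measurable partition $(I_j)$ with $P_f[1_{I_j}\phi]=P_f[p_j\phi]$ for all $j$ and all $\phi$ in the list.

Let the list contain $1$, the entries of $ee^\top$ and $ye$, and a growing initial segment of a dense sequence in $L^1(P_f)$. The resulting cells have probability $1/m$ and give the same $\Gamma_1$ and $\theta_1$ as the original system. Their indicators converge to the $p_j$ in the weak-$*$ topology of $L^\infty(P_f)$.

For fixed weights, the product densities of the data also converge weak-$*$, because they are bounded and product functions span a dense subspace of $L^1$. The expected excess risk of any estimator, clipped at any fixed level, therefore converges. Monotone convergence removes the clipping and shows that the supremum over partitions equals the supremum over $\mathcal P_m$.

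*Unlabeled data.* Only the lower bound needs checking. Poissonize the unlabeled samples as in Step 3. Their law does not involve $\vartheta$, so Step 4 is unchanged. In Step 5 they add Poisson counts with means proportional to the block totals $T^{(k)}$, including that of the candidate. In the Gaussian limit these counts are noisy observations of $\bar T$, which is independent of $\bar D$. The matrix $\Psi$ is therefore unchanged. ∎
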